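# Bounding the Probability of a Ranking by the Product of Its Marginals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rankings are often summarized by their first-order marginals: for each item and position, the fraction of users who put that item there. The Principle of Maximum Entropy extends this summary to a distribution $\mu$ over rankings, but evaluating $\mu$ involves permanents. We ask what the data says directly about the probability of one given ranking $\sigma$.

Let $w(\sigma)$ be the product of the $n$ marginals that $\sigma$ uses. We prove that $\mu(\sigma)\ge w(\sigma)$ for every $\sigma$ whenever no marginal exceeds $2/3$, and also whenever every item has a position supported by a majority. For arbitrary data we prove $\mu(\sigma)\ge w(\sigma)^{6/5}$, with no dependence on $n$. We also show that each marginal above $2/3$ costs at most a factor $14/15$ in the first bound. Earlier permanent inequalities yield only $\mu(\sigma)\ge 2^{1-n}w(\sigma)$.

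As a consequence, maximizing $w$ returns a ranking with a certified probability. As an approximation to the mode, this rule is optimal among rules that score marginals separately, up to a constant in the exponent. Maximizing the sum of the marginals has no guarantee.

**Keywords:** Ranking, Maximum Entropy, Permanent, Correlation Inequality

## 1. INTRODUCTION

A poll may report how often each candidate was placed first, second, and so on. A tracking system may store, for each identity, the probability that it belongs to each track. In both cases a doubly stochastic matrix stands in for a distribution over $n!$ permutations, while the decisions to be made concern whole permutations.

Ammar and Shah [3] complete such data by the distribution of maximum entropy. Since learning this distribution is expensive, they look for questions that can be answered from the data alone. For the mode, they suggest the ranking whose marginals have the largest sum, and they justify it to first order near the uniform distribution.

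This leaves a more basic question. *Far from uniform, do the marginals along a ranking guarantee anything about its probability?* There are reasons to doubt it. Other distributions with the same marginals can give the ranking probability zero. Even under maximum entropy, two popular placements can be almost incompatible: if item 3 of three is almost never last, then items 1 and 2 almost never take the first two positions together.

We show that the answer for complete rankings is yes. Write $w(\sigma)$ for the probability that $\sigma$ would have if the items chose their positions independently. Table 1 lists our bounds. Each holds for all rankings.

| Data | Lower bound on $\mu(\sigma)$ |
|---|---|
| No marginal above $2/3$ | $w(\sigma)$ |
| Every item has a marginal above $1/2$ | $w(\sigma)$ |
| Exactly $\ell$ marginals above $2/3$ | $(14/15)^\ell\,w(\sigma)$ |
| Arbitrary | $w(\sigma)^{6/5}$ |

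*Table 1: Summary of results.*

**Related Work.** Agrawal, Wang and Ye [2] study the same distribution and show that computing its parameters is #P-hard. Adams and Zemel [1] round a doubly stochastic matrix to a ranking by maximizing $w$.

On average, the comparison of $\mu$ with $w$ is classical. Subadditivity of entropy and the van der Waerden bound [6, 7] give $0\le \mathsf E_\mu\log(\mu/w)\le n$. Radhakrishnan's random-order method [12], developed by Anari and Rezaei [4] and Nguyen [11], sharpens the lower estimate. These results do not control an individual ranking, which may be far from typical.

Pointwise information comes from path-switching inequalities, such as those of Jerrum, Sinclair and Vigoda [8]. The closest is due to Chen, Guo, Vigoda and Yang [5, proof of Lemma 17], who use it to rescale a matrix in an algorithm for the permanent. It implies $\mu(\sigma)\ge2^{1-n}w(\sigma)$, as we explain in Section 4. This is the best bound we can extract from earlier work. Laddha and Pittu [9] prove a complementary inequality for permanental minors, discussed in Section 3.1.

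**Our contributions.** We remove the exponential loss in the first two cases of Table 1. In general, we lower its base from $2$ to $15/14$ and give a second bound that does not involve $n$. The proofs refine the switching inequality by a term that accounts for two matchings sharing an edge. They then combine it with two ways of revealing a random ranking: item by item, and cycle by cycle. We also determine how well the mode can be approximated by scoring marginals separately.

We conjecture that $\mu(\sigma)\ge w(\sigma)$ always holds. We have not proved this when some marginal exceeds $2/3$ and some other item has no majority position.

## 2. MODEL AND PROBLEM STATEMENT

**Model.** There are $n\ge2$ items and $n$ positions. A ranking $\sigma\in S_n$ puts item $i$ in position $\sigma(i)$. Logarithms are natural, and $H$ denotes entropy.

**Data.** We observe a doubly stochastic matrix $M=[m_{ik}]$ with positive entries. Let $\mu$ have maximum entropy among the distributions with $\mathbb P[\sigma(i)=k]=m_{ik}$ for all $i,k$. By duality [2, 3], there is a positive matrix $A=[a_{ik}]$ such that
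$$\mu(\sigma)=\frac{\prod_i a_{i\sigma(i)}}{\operatorname{per}A}.$$
Conversely, every positive $A$ defines the max-ent distribution for its own marginals.

Let $A(i|k)$ be $A$ without row $i$ and column $k$, and put
$$b_{ik}=\frac{\operatorname{per}A(i|k)}{\operatorname{per}A},\qquad\text{so that}\qquad m_{ik}=a_{ik}b_{ik}.$$

**Goal.** With $w(\sigma)=\prod_i m_{i\sigma(i)}$, we seek upper bounds on
$$\Psi(\sigma)=\frac{w(\sigma)}{\mu(\sigma)}=\operatorname{per}A\cdot\prod_i b_{i\sigma(i)}\tag{1}$$
that can be evaluated without knowing $A$.

**Result outline.** Section 3.1 states the bounds, and Section 3.2 applies them to the mode. Section 4 introduces the reweighting on which they rest. Proofs are in Section 5.

## 3. MAIN RESULTS

### 3.1 The Product Bound

**Theorem 1.** *Let $\ell$ be the number of entries of $M$ that exceed $2/3$. For every ranking $\sigma$,*
$$\mu(\sigma)\ge(14/15)^\ell\,w(\sigma).$$
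*In particular, $\mu(\sigma)\ge w(\sigma)$ if no entry exceeds $2/3$.*

The next result is strongest when users largely agree.

**Theorem 2.** *(a) For every $M$ and every $\sigma$, we have $\mu(\sigma)\ge w(\sigma)^{6/5}$.*

*(b) If every row of $M$ has an entry above $1/2$, then $\mu(\sigma)\ge w(\sigma)$ for every $\sigma$.*

No exponent below $1$ is possible in (a), because uniform data gives $\mu(\sigma)=1/n!$ and $w(\sigma)=n^{-n}$.

These theorems can be read as statements about prediction. On every ranking, the log-loss of the max-ent model is at most $6/5$ times that of the independent model. In the two exact cases it is no larger. This holds however much future rankings differ from those that produced $M$.

#### Why Rankings?

The bounds do not follow from maximum entropy alone. Join two triangles by three disjoint edges of weight $\varepsilon$, give the other edges weight $1$, and draw a perfect matching in proportion to its weight. As $\varepsilon\to0$, each joining edge has marginal tending to $1/3$. Yet the matching formed by all three has probability tending to $0$.

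The bounds express a property of permanents. By (1), Theorem 1 and continuity, every nonnegative $n\times n$ matrix satisfies
$$\prod_{i}\operatorname{per}A(i|i)\le(15/14)^n(\operatorname{per}A)^{n-1}.$$
For positive matrices in either exact case, the factor $(15/14)^n$ can be dropped. Laddha and Pittu [9] show that $\operatorname{per}[b_{ik}]\ge1/\operatorname{per}A$. In those cases, therefore, $1/\operatorname{per}A$ lies between the largest term of $\operatorname{per}[b_{ik}]$ and the sum of all its terms.

### 3.2 The Mode

Let $\hat\sigma$ maximize $w$. It is found by one maximum weight matching computation, with weights $\log m_{ik}$.

**Theorem 3.** *With $\ell$ as in Theorem 1,*
$$\mu(\hat\sigma)\ge(14/15)^\ell\max\{n^{-n},\ e^{-n-H(\mu)}\}.$$

Thus $\hat\sigma$ is at least as likely as a typical sample, up to a factor $e^{O(n)}$. Its probability is also within a factor $n^{(1+o(1))n}$ of that of the mode. The next theorem shows that an exponent of order $n\log n$ cannot be avoided by rules of this kind.

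**Theorem 4.** *(a) For every $n\ge5$ and $\varepsilon>0$, there is an $M$ for which the unique maximizer $\sigma$ of $\sum_i m_{i\sigma(i)}$ has $\mu(\sigma)\le\varepsilon\max\mu$.*

*(b) Let $n\ge9$ and $d=\lfloor(n+1)/5\rfloor$. There is an $M$ such that, for every real function $f$, some maximizer $\sigma$ of $\sum_i f(m_{i\sigma(i)})$ has $\mu(\sigma)\le(d-1)^{-d}\max\mu$.*

## 4. REWEIGHTING THE MAX-ENT MODEL

Fix $\sigma$, and relabel the positions so that it is the identity. Write $\Psi=\Psi(\sigma)$. For an item $r$, called the *root*, define
$$y^r_{ik}=a_{ik}\,b_{ii}\,\frac{b_{rk}}{b_{ri}}.$$
Then $y^r_{ii}=m_{ii}$ and $y^r_{rk}=m_{rk}$.

The ratios $b_{rk}/b_{ri}$ cancel around each cycle of a permutation $\pi$. Hence, for any choice of roots $r(i)$ that is constant on each cycle,
$$\prod_i y^{r(i)}_{i\pi(i)}=\Psi\cdot\mu(\pi).\tag{2}$$
This identity lets us study the fixed ranking $\sigma$ through a random ranking $\pi$.

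**Lemma 1.** *For all $i\ne r$ there is a probability vector $\nu$ such that*
$$y^r_{ik}\le m_{ik}+\nu_k(1-2m_{ik})\qquad\text{for all }k.$$

Dropping the term $-2m_{ik}\nu_k$ and summing gives $\sum_k y^r_{ik}\le2$, which is the inequality of [5]. Summing (2) over $\pi$ with a fixed root then gives $\Psi\le2^{n-1}$.

To offset the factor $2$, we use the fact that items must take distinct positions. Let $\eta(x)=-x\log x$. For a probability vector $p$, let $X_u=\sum_kp_k\xi_k$, where the $\xi_k$ are independent Bernoulli variables of mean $u$. Following [11], put
$$L(p)=\int_0^1\frac{\mathsf E\,\eta(X_u)}{u}\,du.$$

**Lemma 2.** *Let $p$ and $\nu$ be probability vectors of length $n$, with $p$ positive, and suppose $0<y_k\le p_k+\nu_k(1-2p_k)$ for all $k$. Then*
$$\sum_kp_k\log\frac{y_k}{p_k}-L(p)\le\begin{cases}0&\text{if }\max_kp_k\le2/3,\\ \log(15/14)&\text{otherwise.}\end{cases}$$

## 5. PROOFS

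### 5.1 Proof of Lemma 1

For distinct positions $x,z$, let $W(x,z)$ be the permanent of $A$ without rows $r,i$ and columns $x,z$. Set $W(x,x)=0$. We first show that, for all positions $x,s,z,k$,
$$W(x,s)W(z,k)\le W(x,k)W(z,s)+W(x,z)W(k,s).\tag{3}$$
If two of the positions coincide, the left side is zero or equals a term on the right.

Otherwise, take matchings $\alpha,\beta$ of the other $n-2$ items, with $\alpha$ missing $x,s$ and $\beta$ missing $z,k$. In their union, these four positions have degree one and all other vertices have degree two. The path from $s$ starts with a $\beta$-edge and has even length, so it ends at $k$ or $z$. Exchange $\alpha$ and $\beta$ along it. The resulting pair is counted by the first or second term on the right, respectively. The operation preserves weight and is undone by repeating it. This proves (3).

Define $\nu_k=a_{ik}W(k,i)/\operatorname{per}A(r|i)$. Expansion along row $i$ shows that $\sum_k\nu_k=1$. Put $s=i$ in (3), multiply by $a_{rx}a_{iz}$, and sum over all $x$ and all $z\ne k$. This gives
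$$\operatorname{per}A(i|i)\operatorname{per}A(r|k)\le(1-\nu_k)\operatorname{per}A(i|k)\operatorname{per}A(r|i)+(1-m_{ik})W(k,i)\operatorname{per}A.$$
Multiplying by $a_{ik}/(\operatorname{per}A\cdot\operatorname{per}A(r|i))$, we obtain
$$y^r_{ik}\le m_{ik}(1-\nu_k)+\nu_k(1-m_{ik}).\qquad\square$$

### 5.2 Proof of Lemma 2

*Lower bounds on $L$.* The function $-\log x/(1-x)=\int_0^1(1-v+vx)^{-1}dv$ is convex. Its tangent at $1/2$ gives
$$\eta(x)\ge x(1-x)\big[2\log2+2(1-\log2)(1-2x)\big].$$
Let
$$G=1-\sum_kp_k^2,\qquad D=1-3\sum_kp_k^2+2\sum_kp_k^3.$$
These are the probabilities that two, respectively three, independent samples from $p$ are distinct. Expanding the products shows that
$$\mathsf E[X_u(1-X_u)]=u(1-u)G,$$
$$\mathsf E[X_u(1-X_u)(1-2X_u)]=u(1-u)(1-2u)D.$$
Therefore
$$\frac{\mathsf E\,\eta(X_u)}u\ge(1-u)\big[2G\log2+2(1-\log2)(1-2u)D\big].\tag{4}$$
Integration gives $L(p)\ge G\log2+(1-\log2)D/3$. Equivalently,
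$$L(p)\ge\sum_kp_k\,\phi(p_k),\qquad\phi(x)=\frac{1+2\log2}3-x+\frac23(1-\log2)x^2.\tag{5}$$

A large entry is best treated separately, as in [11, Section 4.1]. Write $p=(1-t,\,tq)$ with $q$ a probability vector, so that $X_u=(1-t)\xi_1+tX'_u$. If $\xi_1=0$, then $\eta(X_u)=X'_u\eta(t)+t\eta(X'_u)$. If $\xi_1=1$, concavity gives $\eta(X_u)\ge(1-X'_u)\eta(1-t)$. With $h(t)=\eta(t)+\eta(1-t)$, it follows that
$$L(p)\ge\frac{h(t)}2+t\int_0^1(1-u)\frac{\mathsf E\,\eta(X'_u)}u\,du.$$
Apply (4) to $q$, and note that $\int_0^1(1-u)^2(1-2u)\,du>0$. With $\kappa=\frac23\log2$, we get
$$L(p)\ge\frac{h(t)}2+\kappa\sum_{k\ge2}p_k\Big(1-\frac{p_k}t\Big).\tag{6}$$

*An upper bound on the sum.* Let $C=\sum_kp_k\log(y_k/p_k)$ and $g(c)=\log c+1/c-1$. Choose $\lambda>0$ and positive numbers $c_k\ge(1-2p_k)/\lambda$. Applying $\log x\le x-1$ to $x=y_k/(c_kp_k)$ gives
$$C\le\lambda+\sum_kp_k\,g(c_k).\tag{7}$$
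We also use $g(c)\le\frac29(c-1)$ for $c\ge1$. Indeed, $\frac29(c-1)-g(c)$ vanishes at $1$, decreases only on $[3/2,3]$, and equals $10/9-\log3>0$ at $3$.

*Case 1: all $p_k\le1/2$.* Take $\lambda=1/3$ and $c_k=\max\{1,3-6p_k\}$. Then
$$C\le\sum_kp_k\max\Big\{\frac13,\ \frac79-\frac43p_k\Big\}.$$
On $[0,1/2]$ we have $\phi(x)\ge\phi(1/2)=\frac12\log2>\frac13$, and also $\phi(x)>\frac79-x$. So $C\le L(p)$ by (5).

In the remaining cases the largest entry is $p_1=1-t>1/2$, and we take $c_1=1$.

*Case 2: $1/3\le t<1/2$.* Take $\lambda=2/7$ and $c_k=\max\{1,\frac72-7p_k\}$. By (6) and (7),
$$C-L(p)\le\frac27-\frac{h(t)}2+\sum_{k\ge2}p_k\Big[\max\Big\{0,\frac{5-14p_k}9\Big\}-\kappa\Big(1-\frac{p_k}t\Big)\Big].$$
The bracket is convex in $p_k\in[0,t]$. It equals $5/9-\kappa<0.094$ at $0$ and is at most $1/27$ at $t$. Hence
$$C-L(p)\le\frac27+0.094\,t-\frac{h(t)}2.$$
The right side is convex in $t$. It is less than $0.3171-0.3182$ at $t=1/3$, and less than $0.3328-0.3465$ at $t=1/2$. So it is negative throughout.

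*Case 3: $t<1/3$.* Take $\lambda=t/(1+t)\le1/4$ and $c_k=(1-2p_k)/\lambda$ for $k\ge2$. With $z=2p_k\le2/3$,
$$g(c_k)-g(1/\lambda)\le\log(1-z)+\frac{z}{4(1-z)}\le-\frac34z.$$
For the last inequality, both sides vanish at $z=0$. The derivative of their difference is $(v-1)(v-3)/4\le0$, where $v=1/(1-z)\in[1,3]$.

Let $s=\sum_{k\ge2}p_k^2\in[0,t^2]$. Then (6) and (7) give
$$C-L(p)\le t\log\frac{1+t}t-\frac{h(t)}2-\Big[\frac32s+\kappa\Big(t-\frac st\Big)\Big].$$
The bracket is linear in $s$, so it is at least $\min\{\kappa t,\frac32t^2\}\ge2t^2\log2$. Moreover, $\log(1+t)\le t$ and
$$(1-t)\log(1-t)=-t+\sum_{j\ge2}\frac{t^j}{j(j-1)}\le-t+\frac34t^2.$$
Since $11/8<2\log2$, we conclude that
$$C-L(p)\le\frac t2\Big(\log\frac1t-1\Big)+\Big(\frac{11}8-2\log2\Big)t^2\le\frac1{2e^2}<\log\frac{15}{14}.\qquad\square$$

### 5.3 Proof of Theorem 1

Let $\pi\sim\mu$, and write $M_i$ for row $i$ of $M$. We recall the random-order bound [4, 11],
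$$H(\mu)\le\sum_i\big(H(M_i)-L(M_i)\big).\tag{8}$$
To prove it, give the items independent uniform labels in $[0,1]$, and reveal their positions in decreasing order of label. Let $F_i$ be the $M_i$-mass of the positions still free when $i$ is reached. Entropy is at most cross-entropy, here taken against $M_i$ conditioned on the free positions. The chain rule therefore gives
$$H(\mu)\le\sum_i\big(H(M_i)+\mathsf E\log F_i\big).$$
Given $\pi$ with $\pi(i)=k$, and given that $i$ has label $u$, the variable $F_i$ is distributed as $X_u$ conditioned on $\xi_k=1$, with $p=M_i$. Since
$$\sum_kp_k\,\mathsf E[\log X_u\mid\xi_k=1]=\frac{\mathsf E[X_u\log X_u]}u,$$
we have $\mathsf E\log F_i=-L(M_i)$. This proves (8).

Now use a single root $r$ in (2), take logarithms, and average over $\pi$. By (8),
$$\log\Psi=H(\mu)+\sum_{i,k}m_{ik}\log y^r_{ik}\le\sum_i\Big[\sum_km_{ik}\log\frac{y^r_{ik}}{m_{ik}}-L(M_i)\Big].$$
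The term $i=r$ equals $-L(M_r)\le0$. Lemmas 1 and 2 bound the other terms, and give $\log\Psi\le\ell\log(15/14)$. $\square$

### 5.4 Proof of Theorem 2

Write $m_i=m_{ii}$. We first prove that
$$\log\Psi\le\sum_i\Gamma(m_i),\qquad\Gamma(m)=m\log m-m+\frac{\log(2-m)}{1-m}.\tag{9}$$

Label the items as in Section 5.3. For fixed labels, consider the following procedure, which builds a permutation one cycle at a time.

1. Let $r$ be the unassigned item with the largest label, and let $V$ be the set of other unassigned items. Put $Z_r=m_r\big(1+\sum_{k\in V}m_{rk}\big)$.
2. Set $\pi(r)=r$ with probability $m_r/Z_r$. For each $k\in V$, set $\pi(r)=k$ with probability $m_rm_{rk}/Z_r$.
3. While the last chosen position is some $i\ne r$, set $\pi(i)=k$ with probability $y^r_{ik}/(2-m_i)$. Here $k$ ranges over $r$ and the unassigned items other than $i$. With the remaining probability, fail.
4. Once the cycle closes, return to step 1 if any item is unassigned.

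Step 3 is well defined because Lemma 1 gives $\sum_{k\ne i}y^r_{ik}\le2-m_i$.

Let $Q(\pi)$ be the probability of producing $\pi$. Each $\pi$ arises in exactly one way. Apply (2) with the roots chosen by the procedure. In the ratio $\Psi\mu(\pi)/Q(\pi)$, a fixed point $i$ contributes $Z_i$. Any other root $r$ contributes $Z_r/m_r\le2-m_r$, and each remaining item $i$ contributes $2-m_i$. Hence
$$\frac{\Psi\,\mu(\pi)}{Q(\pi)}\le\prod_{\pi(i)=i}Z_i\prod_{\pi(i)\ne i}(2-m_i).$$

Take logarithms, and average over $\pi\sim\mu$ and the independent labels. Since $\sum_\pi Q(\pi)\le1$, we have $\mathsf E\log(\mu/Q)\ge0$. When a fixed point $i$ with label $u$ is reached, $V$ contains only items with smaller labels. Jensen's inequality then bounds the conditional mean of $\log Z_i$ by $\log m_i+\log(1+(1-m_i)u)$. Thus an item with $m_i=m$ contributes at most
$$m\log m+m\int_0^1\log\big(1+(1-m)u\big)\,du+(1-m)\log(2-m)=\Gamma(m).$$
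This proves (9).

*(a)* The function
$$\frac{\log(2-m)}{1-m}=\int_0^1\frac{du}{1+(1-m)u}$$
is convex on $[0,1]$. Bounding it by its chord gives $\Gamma(m)\le m\log m+(1-m)\log2$.

The logarithmic mean of two positive numbers is at most their power mean of order $1/3$ [10]. Together with Hölder's inequality, this gives
$$\frac{1-m}{\log(1/m)}\le\frac{(1+m^{1/3})^3}8\le\frac{(1+\sqrt5)^2}8\Big(m+\frac15\Big)\le\frac{m+1/5}{\log2}.$$
Therefore $\Gamma(m)\le\frac15\log(1/m)$. By (9), $\Psi\le w(\sigma)^{-1/5}$, which is the claim.

*(b)* Among the rankings that maximize $\Psi$, choose one that uses the most entries above $1/2$, and relabel so that it is the identity.

Suppose $m_{ik}>1/2$ for some $k\ne i$. Lemma 1 with $r=k$ gives $y^k_{ik}\le m_{ik}$, that is, $b_{ii}b_{kk}\le b_{ik}b_{ki}$. By (1), exchanging the positions of $i$ and $k$ does not decrease $\Psi$. The exchange gains the entry $m_{ik}$ and loses only $m_{ii}$ and $m_{kk}$, both below $1/2$. This contradicts our choice.

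So $m_i>1/2$ for every $i$. The function $\Gamma$ is convex, with $\Gamma(1/2)<-0.03$ and $\Gamma(1^-)=0$. Hence (9) gives $\max_\sigma\Psi(\sigma)\le1$. $\square$

### 5.5 Proof of Theorem 3

We have
$$\log w(\hat\sigma)\ge\mathsf E_\mu\log w=\sum_{i,k}m_{ik}\log m_{ik}\ge-n\log n.$$
Scaling the rows and columns of $A$ does not change $\mu$, so by Sinkhorn's theorem [13] we may take $A$ doubly stochastic. Then $\operatorname{per}A\ge n!/n^n\ge e^{-n}$ by [6, 7]. Nonnegativity of relative entropy in each row gives
$$\sum_{i,k}m_{ik}\log m_{ik}\ge\sum_{i,k}m_{ik}\log a_{ik}=\log\operatorname{per}A-H(\mu)\ge-n-H(\mu).$$
Theorem 1 completes the proof. $\square$

### 5.6 Proof of Theorem 4

In both parts we construct a doubly stochastic $M_0$ that has zero entries. We then use $M=(1-\tau)M_0+\tau J/n$, where $J$ is the all-ones matrix and $\tau>0$ is small.

*(a)* For $i\ge2$, give $M_0$ the entry $1/(n-1)$ at $(1,i)$ and $(i,1)$, and the entry $(n-2)/(n-1)$ at $(i,i)$. All other entries are zero.

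The identity has sum $n-2$, and every other ranking that fixes item 1 has a smaller sum. A ranking that moves item 1 has sum at most $(2+(n-2)^2)/(n-1)$, which is less than $n-2$ for $n\ge5$. So the identity is the unique maximizer, for $M$ as well as for $M_0$. Its probability is at most $m_{11}=\tau/n$, whereas $\max\mu\ge1/n!$.

*(b)* Let $\theta=1/(2d)$. Take items $s_i,\alpha_i,\beta_i$ for $i\le d$ and $c_j$ for $j\le2d-1$, with a primed position for each. If $n>5d-1$, assign each extra item its own position with entry $1$. The other nonzero entries of $M_0$ are as follows.

| Item | Positions and entries |
|---|---|
| $s_i$ | every $c'_j$: $\theta$; $\ \beta'_i$: $\theta$ |
| $c_j$ | every $s'_i$: $\theta$; $\ c'_j$: $1/2$ |
| $\alpha_i$ | $s'_i$: $\theta$; $\ \beta'_i$: $1/2$; $\ \alpha'_i$: $1/2-\theta$ |
| $\beta_i$ | $\alpha'_i$: $1/2+\theta$; $\ \beta'_i$: $1/2-\theta$ |

In a ranking supported on $M_0$, each index $i$ is in one of three states:

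- *active*: $s_i\to\beta'_i$, $\beta_i\to\alpha'_i$ and $\alpha_i\to s'_i$;
- *crossed*: $\alpha_i\to\beta'_i$ and $\beta_i\to\alpha'_i$;
- *straight*: $\alpha_i\to\alpha'_i$ and $\beta_i\to\beta'_i$.

Give these states the weights $z$, $1$ and $1-2\theta$, and let $\mu_0$ be proportional to the product of the weights. Let $N$ be the number of active indices, and choose $z$ so that $\mathsf EN=1/2$. By symmetry, $\mu_0$ has marginals $M_0$. It has product form on the support of $M_0$, so it is the max-ent distribution for $M_0$.

Given $j$ active indices, the items $s_i$ and $c_1,\dots,c_{2d-1}$ can be placed in $(d-j)!\,(2d-1)!/(d-1+j)!$ ways. Hence, with $\zeta=z/(2-2\theta)$,
$$\mathbb P[N=j]\propto\frac{\zeta^j}{j!\,(d-1+j)!}.$$
Thus $j(d-1+j)\,\mathbb P[N=j]=\zeta\,\mathbb P[N=j-1]$ for $1\le j\le d$. Summing over $j$ gives $\zeta\ge d\,\mathsf EN=d/2$, so $z\ge d-1/2$. A ranking with $N=0$ is therefore at most $(d-1/2)^{-d}$ times as likely as the ranking with $N=d$.

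As $\tau\to0$, the max-ent distribution $\mu$ of $M$ tends to $\mu_0$. Indeed, mixing $\mu_0$ with the uniform distribution shows that $H(\mu)\ge(1-\tau)H(\mu_0)$, so every limit point is the unique max-ent distribution for $M_0$. For small $\tau$, then, every ranking that is unsupported on $M_0$ or has $N=0$ has probability at most $(d-1)^{-d}\max\mu$.

It remains to find a maximizer of $\sum_if(m_{i\sigma(i)})$ of one of these two kinds. Suppose a maximizer is supported on $M_0$ and has an active index $i$. At most $d-1$ of the items $c_j$ have left their own positions, so choose one with $c_j\to c'_j$. Replace
$$s_i\to\beta'_i,\quad\alpha_i\to s'_i,\quad c_j\to c'_j$$
by
$$s_i\to c'_j,\quad c_j\to s'_i,\quad\alpha_i\to\beta'_i.$$
Both triples use the entries $\theta,\theta,1/2$ of $M_0$, so the score is unchanged, while $N$ drops by one. Repeating this yields a maximizer with $N=0$. $\square$

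## 6. CONCLUSION

Under maximum entropy, the $n$ marginals along a ranking certify a lower bound on its probability. The bound is their product in two broad regimes, and the $6/5$ power of their product in general. This gives a guarantee for the product rule for the mode, and no rule that scores marginals separately improves the order of its exponent. Whether the product itself is a lower bound for all data remains open. Equivalently, one may ask whether $\prod_i\operatorname{per}A(i|i)\le(\operatorname{per}A)^{n-1}$ for every nonnegative matrix $A$.
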